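# Nearly Optimal Noise Tolerance for Gaussian Polynomial Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth learning problems can be learned from exponentially few labels when the noise is small, but the general algorithms that do this are not known to be efficient. We study efficient learning for polynomial threshold functions of fixed degree $k$ under the Gaussian distribution. We show that if an adversary replaces at most an $\eta$ fraction of the examples, then a polynomial time algorithm, given $\eta$, finds a degree $k$ hypothesis with error $O_k(\eta\log^{7k+3}(1/\eta))$. This holds for every target and in every dimension, and it is optimal up to the logarithmic factor. The best previous bound was $O_{k,c}(\eta^{1-c})$ for each fixed $c>0$, and a bound of our form was posed as an open problem. When the target is smooth in the sense of Friedman, and only the labels are noisy, we obtain a comparable noise tolerance in polynomial time with a number of labels polylogarithmic in the accuracy.

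## 1 Introduction

Friedman [Fri09] explained the exponential savings of active learning by smoothness. He considered hypotheses defined by a differentiable function of $m$ parameters, with polynomials as a main source of examples. Assuming transversality, non-degeneracy and the absence of clones, he used John's ellipsoid to bound the limiting disagreement coefficient by $2m^{3/2}$. This was later improved to $O(m)$ [Mah11]. For noisy labels he relied on the $A^2$ algorithm [BBL06, Han07], which has no known efficient implementation. He asked for a fuller agnostic theory and for efficient algorithms that use the geometry directly. He also expected that his regularity assumptions could be dropped.

For linear separators much of this has since been achieved. Polynomial time algorithms reach error $O(\eta)$ at noise rate $\eta$ for homogeneous halfspaces under log-concave distributions [ABL17] and for all Gaussian halfspaces [DKS18]. Nearly linear bounds are now known for general halfspaces under log-concave distributions and on the Boolean cube [DKM26, Hyp26].

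Curved boundaries have been harder, even when every label is free. For degree $k$ polynomials under the Gaussian distribution on $\mathbb R^n$, the guarantees in time polynomial in $n$ and $1/\eta$ are as follows, where $m=\binom{n+k}{k}$.

| Method | Error |
|---|---|
| Subsampling [KL93] | $\tilde O(m\eta)$ |
| Chow parameters [DKS18] | $\tilde O_k(\eta^{1/(k+1)})$ |
| Super non-singular decompositions [DKK+24] | $O_{k,c}(\eta^{1-c})$, for fixed $c>0$ |
| This paper | $O_k(\eta\log^{7k+3}(1/\eta))$ |

The algorithm of [DKK+24] takes time $n^{O(k)}\mathrm{poly}_{k,c}(1/\eta)$ and outputs a decision list. That paper leaves open whether error $\tilde O_k(\eta)$ or $O_k(\eta)$ can be achieved. We achieve $\tilde O_k(\eta)$ in the same corruption model, in time $O_k((n/\eta)^{O(k)})$, and our output is a single polynomial of degree at most $k$. None of Friedman's regularity assumptions is needed for this. Quantitative forms of them then give exponential label savings under label noise. The noise tolerance result also covers known polynomial images of a Gaussian, the uniform distribution on $[-1,1]^n$, and polynomials of bounded integer weight on the Boolean cube.

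The idea is to apply an argument of John's type in a much smaller space. A random subspace of dimension $O(\log^2(1/\eta))$ has a constant chance of meeting any given set of probability $\eta^{O(1)}$. On that subspace, a polynomial has only $O_k(\log^{2k}(1/\eta))$ coefficients. We show that this number can replace $m$ when removing outliers.

Several ingredients are borrowed. Restrictions to random Gaussian subspaces appear in [GKR18], and their sampling property is related to [KR11]. Outlier removal with a loss polynomial in the dimension is due to [BFKV98, DV04]. Leaky Perceptron updates and inverse margin weights come from work on Massart noise [DGT19, CKMY20, CKST24]. The use of second moments to control inserted examples follows [DKK+16, DKS18]. The main new step is the dimension-free trimming result, Theorem 7.

Section 2 sets out the model. Section 3 proves the main theorem, Section 4 applies it to other distributions, and Section 5 treats active learning. Section 6 lists what remains open.

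## 2 Learning with Noise

It costs nothing to work in a setting a little more general than the Gaussian one.

**Definition 1** *A* polynomial problem of degree $k$ *consists of the following.*

1. *A random vector $g$, either standard Gaussian in $\mathbb R^N$ or uniform in $\{-1,1\}^N$.*
2. *A map $\Psi$ into an instance space $X$. The distribution $D$ is the law of $x=\Psi(g)$.*
3. *A map $\phi:X\to\mathbb R^m$ whose coordinates are orthonormal in $L^2(D)$, such that each $\phi_i\circ\Psi$ is a polynomial of degree at most $k$.*

We identify $p\in\mathbb R^m$ with the function $p(x)=p\cdot\phi(x)$ and call it a polynomial. Its Euclidean norm $\|p\|$ equals its $L^2(D)$ norm. We write $\|\cdot\|_s$ for the $L^s(D)$ norm. The hypothesis defined by $p$ is $\operatorname{sign}p$, with $\operatorname{sign}0=1$, and
$$d(p,q)=P[\operatorname{sign}p(x)\ne\operatorname{sign}q(x)].$$

In the *standard Gaussian problem*, $x=g\in\mathbb R^n$ and $\phi$ lists the normalized Hermite polynomials of degree at most $k$.

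The learner can sample $g$ and evaluate $\Psi$ and $\phi$. We count these steps and real arithmetic as unit operations. The symbol $C_k$ denotes constants that depend only on $k$.

**Definition 2 ([BEK02])** *An* $\eta$-corrupted sample *for a target $p$ is obtained as follows. Points $x_1,\dots,x_T$ are drawn independently from $D$ and labeled by $\operatorname{sign}p$. An adversary inspects them and replaces at most $\eta T$ of the labeled examples with arbitrary ones.*

Error of order $\eta$ is unavoidable in this model [BEK02].

We use two forms of hypercontractivity, valid for both choices of $g$ [OD14]. For $s\ge2$,
$$\|p\|_s\le(s-1)^{k/2}\|p\|,\qquad\text{and hence}\qquad \big\|\,\|\phi\|^2\big\|_s\le(2s)^km. \tag{1}$$
If $g,g'$ are $\rho$-correlated copies and $f\ge0$, then
$$E[f(g)f(g')]\le\|f\|_{1+|\rho|}^2. \tag{2}$$
We also use the Carbery–Wright inequality [CW01]. Under a log-concave distribution, a polynomial of degree at most $k$ and $L^2$ norm 1 satisfies
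$$P[|p|\le s]\le Cks^{1/k}. \tag{3}$$

The last tool is an algorithmic counterpart of the convexity lemma in [Fri09].

**Lemma 3 (Awerbuch and Kleinberg)** *Let $Z$ be a symmetric polytope that spans a known space of dimension at most $M$, and suppose that linear functions can be maximized over $Z$ in polynomial time. Put $h(p)=\max_{z\in Z}z\cdot p$. In polynomial time one can find a quadratic form $Q$ with*
$$h^2\le Q\le4M^2h^2 .$$

Proof: The barycentric spanner algorithm of [AK08] finds at most $M$ points $\zeta_i\in Z$ such that every point of $Z$ is a combination of them with coefficients in $[-2,2]$. Take $Q(p)=4M\sum_i(\zeta_i\cdot p)^2$ and apply Cauchy–Schwarz. ■

## 3 Polynomial Hypothesis Classes

**Theorem 4** *Assume the following:*

1. *The learning problem is a polynomial problem of degree $k$.*
2. *The learner is given $\eta\in(0,1/2]$ and $B\ge1/\eta$.*
3. *The target $p$ satisfies $\|p\|\le B$ and $P[|p|<1]\le\eta$.*

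*Then there is an algorithm that uses an $\eta$-corrupted sample and, with probability at least $0.95$, outputs $q\in\mathbb R^m$ with*
$$d(q,p)\le C_k\,\eta\log^{7k+3}B .$$
*Its sample size and running time are $C_k\,\mathrm{poly}(m,N,B)$.*

When $g$ is Gaussian, (3) shows that every nonzero target can be rescaled to satisfy the third assumption with $B=(Ck/\eta)^k$. This gives our main result.

**Corollary 5** *In the standard Gaussian problem, for every target $p$ and every given $\eta\in(0,1/2]$, one can use an $\eta$-corrupted sample to find a polynomial $q$ of degree at most $k$ with*
$$d(q,p)\le C_k\,\eta\log^{7k+3}(1/\eta).$$
*The algorithm takes time $C_k(n/\eta)^{O(k)}$ and succeeds with probability at least $0.95$.*

Here is the intuition. Given a current hypothesis $q$, we make a Perceptron update in which $x$ has weight $w(x)=1/(1+|q(x)|)$. Almost every true mistake then gives at least one unit of progress. A corrupted example can undo about $w|p|$ units, and this may be enormous. We therefore cut the space into a few layers, on each of which $w|p|$ is rarely much larger than its mean. A small extra update on all the points of a layer then pays for the corrupted ones. Since $p$ is unknown, the layers must work for all polynomials at once.

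### 3.1 Slices

For $\sigma\in(0,1)$ put
$$L=\ln(1/\sigma),\qquad r=\lceil8L^2\rceil,\qquad S=\lceil\sigma^{-2}\rceil,\qquad M(\sigma)=\binom{r+k}{k}.$$
Let $G$ be an $N\times r$ matrix with independent rows. In the Gaussian case each row has law $\mathcal N(0,I/r)$. In the Boolean case each row is uniform on $\{\pm e_1,\dots,\pm e_r\}$. Draw $\theta_1,\dots,\theta_S$ independently and uniformly from $\{-1,1\}^r$. We call the points $x_j=\Psi(G\theta_j)$ a *$\sigma$-slice*. Each has law $D$.

**Lemma 6** *A $\sigma$-slice has the following properties.*

1. *The vectors $\phi(x_j)$ span a space of dimension at most $M(\sigma)$.*
2. *For every $f\ge0$ in $L^2(D)$,*
$$E\Big(\frac1S\sum_jf(x_j)\Big)^2\le7\max(\|f\|_1,\sigma\|f\|_2)^2 .$$
3. *If $P[A]\ge\sigma^2$, the slice meets $A$ with probability at least $1/7$.*

Proof: The map $\theta\mapsto\phi(\Psi(G\theta))$ is a vector-valued polynomial of degree at most $k$ in $r$ variables. Its values lie in the span of its $M(\sigma)$ coefficients. This proves part 1.

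Let $b=\max(\|f\|_1,\sigma\|f\|_2)$. Given $\theta_1$ and $\theta_2$, the vectors $G\theta_1$ and $G\theta_2$ are $\rho$-correlated, with $\rho=\theta_1\cdot\theta_2/r$. Put $\vartheta=2|\rho|/(1+|\rho|)$. By (2) and Hölder's inequality,
$$E[f(x_1)f(x_2)\mid\theta_1,\theta_2]\le\|f\|_1^{2-2\vartheta}\|f\|_2^{2\vartheta}\le b^2e^{4L|\rho|}.$$
Since $\rho$ is an average of $r$ independent signs, $Ee^{4L|\rho|}\le2e^{8L^2/r}\le2e$. The diagonal terms contribute $\|f\|_2^2/S\le b^2$. As $1+2e<7$, part 2 follows.

For part 3 take $f=1_A$, so that $b=P[A]$. The average $W$ of $f$ over the slice satisfies $P[W>0]\ge(EW)^2/EW^2\ge1/7$. ■

### 3.2 Trimming

The next theorem places no regularity condition on the weight $w$, and its constants depend on neither $m$ nor $N$. We write $E[f;A]$ for $E[f1_A]$.

**Theorem 7** *Let $0<\tau\le a\le1/2$ and $\ell=\ln(1/\tau)$. There are numbers $t\le C_k\ell^{2k+1}$ and $1\le K_0\le C_k\ell^{7k+3/2}$, depending only on $k$ and $\tau$, with the following property.*

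*For every polynomial problem of degree $k$ and every measurable $w:X\to[0,1]$, there are fewer than $t$ polynomials $p_i$ such that the set*
$$R=\bigcup_i\{|wp_i|>t\}$$
*has $P[R]\le a$, and the trimmed weight $u=w1_{X\setminus R}$ satisfies, for every polynomial $p$,*
$$E\big[(up)^2;\,|up|>b\big]\le\tau^2\|p\|^2\quad\text{whenever}\quad b\ge K_0\Big(\frac{\|up\|_1}{a}+\tau\|p\|\Big). \tag{4}$$

*The $p_i$ can be found with probability $1-\delta$, without any examples, using $C_k\,\mathrm{poly}(m,N,1/\tau,1/\delta)$ operations and evaluations of $w$.*

Proof: Put $\sigma=\tau^2/3^k$ and $M=M(\sigma)$, and let $S$ be the size of a $\sigma$-slice. The integer $t$ is chosen at the end.

*Two quadratic forms.* Let $u:X\to[0,1]$ be any weight. For a $\sigma$-slice, define
$$h_\infty(p)=\max_j|u(x_j)p(x_j)|,\qquad h_1(p)=\frac1S\sum_j|u(x_j)p(x_j)| .$$
With $z_j=u(x_j)\phi(x_j)$, these are the support functions of $\mathrm{conv}\{\pm z_j\}$ and of $\frac1S\sum_j[-z_j,z_j]$. Both polytopes have dimension at most $M$, and linear optimization over either is immediate. Lemma 3 gives forms $Q_\infty$ and $Q_1$.

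By (1), the entries of these random matrices have second moments at most $C_k\,\mathrm{poly}(m,1/\tau)$. By Chebyshev's inequality, averaging over polynomially many independent slices estimates $EQ_\infty$ and $EQ_1/a^2$ to within $\tau^2$ in operator norm, with failure probability $\delta/t$. We assume below that all these estimates succeed.

Add $\tau^2I$ to the first estimate and $2\tau^2I$ to the second, and call the results $U$ and $V$. Then
$$Eh_\infty(p)^2\le U(p)\le4M^2Eh_\infty(p)^2+2\tau^2\|p\|^2, \tag{5}$$
$$\frac{\|up\|_1^2}{a^2}+\tau^2\|p\|^2\le V(p)\le31M^2\Big(\frac{\|up\|_1}a+\tau\|p\|\Big)^2. \tag{6}$$
The lower bound in (6) uses Jensen's inequality. The upper bound uses part 2 of Lemma 6 and $\sigma\le a\tau$.

*The procedure.* Start with $u_1=w$. At step $i$, compute $U$ and $V$ for the weight $u_i$. Stop if
$$U\preceq16M^2t^3\,V .$$
Otherwise use linear algebra to find $p_i$ with $V(p_i)=1$ and $U(p_i)>16M^2t^3$, and make the cut
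$$u_{i+1}=u_i\,1\{|wp_i|\le t\}.$$

By (6), $\|u_ip_i\|_1\le a$ and $\|p_i\|\le1/\tau$. The newly removed set is $\{|u_ip_i|>t\}$, which has probability at most $a/t$. So $P[R]\le a$ if fewer than $t$ cuts are made.

*When the procedure stops, (4) holds.* Put $K_0=60M^2t^{3/2}$, and let $p$ and $b$ be as in (4). Since $7\cdot16\cdot31<60^2$, the stopping rule and (5), (6) give $Eh_\infty(p)^2\le b^2/7$. By part 3 of Lemma 6, this forces $P[|up|>b]<\sigma^2$. Cauchy–Schwarz and (1) now give
$$E[(up)^2;|up|>b]\le\|p\|_4^2\,\sigma\le\tau^2\|p\|^2 .$$

*Fewer than $t$ cuts are made.* Suppose that $p_1,\dots,p_t$ are all produced. Let
$$F_i=\{(u_ip_i)^2>2t^3\}.$$
At step $i$, (5) gives $Eh_\infty(p_i)^2\ge2t^3+1$. On the other hand,
$$Eh_\infty(p_i)^2\le2t^3+S\,E[p_i^2;F_i]\le2t^3+S\,3^k\tau^{-2}P[F_i]^{1/2}.$$
Hence $P[F_i]\ge\beta$, where $\beta=\tau^4/(9^kS^2)$.

Let $Y^2=2t/(\tau^2\beta)$. By Chebyshev's inequality, the set where $\max_i|p_i|>Y$ has probability at most $\beta/2$. Delete it from every $F_i$.

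Now use a second slice, with parameter $\sigma'=(\beta/2)^{1/2}$. It meets each of the reduced sets $F_i$ with probability at least $1/7$. So some outcome of this slice contains points $\xi_j\in F_j$ for all $j$ in a set $\mathcal I$ with $|\mathcal I|\ge t/7$. Form the matrix
$$Z_{ij}=w(\xi_j)p_i(\xi_j),\qquad i,j\in\mathcal I .$$
Its rank is at most $M(\sigma')$, and its entries are at most $Y$ in absolute value. Thus
$$\det(I+ZZ^\top)\le(1+t^2Y^2)^{M(\sigma')}. \tag{7}$$

We have $Z_{jj}^2>2t^3$. For $l>j$ we have $|Z_{jl}|\le t$, because $\xi_l$ survived cut $j$. Let $Z_j$ be column $j$, and put $H_j=I+\sum_{l>j}Z_lZ_l^\top$. Then $e_j^\top H_je_j\le1+t^3\le2t^3$, so Cauchy–Schwarz gives
$$Z_j^\top H_j^{-1}Z_j\ge\frac{Z_{jj}^2}{e_j^\top H_je_j}\ge1 .$$
Adding $Z_jZ_j^\top$ to $H_j$ therefore at least doubles the determinant. Adding the columns in decreasing order and comparing with (7), we obtain
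$$t/7\le M(\sigma')\log_2(1+t^2Y^2)\le C_k\,\ell^{2k}(\ell+\ln t).$$
This is false for $t=\lceil C_k'\ell^{2k+1}\rceil$ when $C_k'$ is large enough, and we choose this $t$. Since $M\le C_k\ell^{2k}$, the bound on $K_0$ follows. ■

### 3.3 The Update

Let $\eta$, $B$ and $p$ be as in Theorem 4. Put $\tau=\eta/B$, take $K_0$ from Theorem 7, and set
$$K=81K_0\log_2(1/\eta)\le C_k\log^{7k+3}B .$$
We may assume $32K_0\eta\le1$. Otherwise $K\eta\ge1$, and any output has error at most $K\eta$.

Let $a_j=2^{-j}$, and let $J\ge1$ be the largest index with $a_J\ge16K_0\eta$. Then $J\le\log_2(1/\eta)$ and $a_J<32K_0\eta$.

Fix a hypothesis $q$ and put $w=1/(1+|q|)$. Let $R_0=X$. For $j=1,\dots,J$, apply Theorem 7 to the weight $w1_{R_{j-1}}$ with $a=a_j$. This gives $R_j\subseteq R_{j-1}$ with $P[R_j]\le a_j$. The *layers* are $A_j=R_{j-1}\setminus R_j$, and $P[A_j]\le2a_j$.

Put $\lambda_j=16K_0\eta/a_j\le1$. Define
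$$\mu(x,y)=\sum_{j=1}^J1_{A_j}(x)\big(1\{y\ne\operatorname{sign}q(x)\}+\lambda_j\big),\qquad v(x,y)=\mu(x,y)\,y\,w(x)\phi(x).$$
The vector $v$ is our update, and the learner can compute it.

For the analysis, put
$$f_j=1_{A_j}wp,\qquad b_j=K_0\big(\|f_j\|_1/a_j+1\big)\ge1 .$$
Since $\tau\|p\|\le\eta$, (4) gives
$$E[f_j^2;\,|f_j|>b_j]\le\eta^2. \tag{8}$$
Since $\mu\le2$ and $w|q|\le1$, every labeled example satisfies
$$|v(x,y)\cdot(p-q)|\le2\Big(1+\sum_j|f_j(x)|\Big). \tag{9}$$

**Lemma 8** *With correct labels,*
$$E\big[v(x,\operatorname{sign}p(x))\cdot(p-q)\big]\ge d(q,p)-K\eta+16\eta\sum_jb_j .$$

Proof: Let $y=\operatorname{sign}p(x)$. At a mistake of $q$,
$$yw(p-q)=\frac{|p|+|q|}{1+|q|}.$$
This is nonnegative, and it is at least 1 if $|p|\ge1$. The indicator term in $\mu$ therefore contributes at least $d(q,p)-\eta-a_J$.

At every point, $yw(p-q)\ge w|p|-1$. So the term $\lambda_j$ contributes at least
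$$\lambda_j(\|f_j\|_1-2a_j)=16\eta b_j-48K_0\eta .$$
Sum over $j$ and use $1+32K_0+48K_0J\le K$. ■

The surplus $16\eta\sum_jb_j$ will pay for the corruption.

### 3.4 Proof of Theorem 4

Let $\hat E$ denote the average over the sample before corruption. By Lemma 14 in the appendix, a sample of size $T=C_k\,\mathrm{poly}(m,B)$ has the following property with probability $0.99$. Simultaneously for all $q$, all possible layers, all unit polynomials $z$ and all $b$, the averages $\hat E$ and $E$ differ by at most $\tau^2$ on the functions
$$1_{A_j}w^2z^2,\qquad(f_j^2-b^2)_+,\qquad v(x,\operatorname{sign}p(x))\cdot(p-q),\qquad1\{\operatorname{sign}q\ne\operatorname{sign}p\}. \tag{10}$$

With probability $0.99$, no original point has $\|\phi(x)\|^2>100mT$. The learner replaces every received example that violates this bound by a copy of one that does not. The resulting sample $(x_i',y_i')$ is still $\eta$-corrupted. We condition on both events. We also assume that all the learner's simulations succeed. There are polynomially many, so their total failure probability can be kept below $0.01$.

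*Weighting the sample.* Given $q$, construct its layers. By simulation, compute matrices $\Sigma_j$ within $\tau^2$ of $E[1_{A_j}w^2\phi\phi^\top]$ in operator norm. Then find $\omega\in[0,1]^T$ with $\sum_i\omega_i\ge(1-\eta)T$ and
$$\frac1T\sum_i\omega_i\,(1_{A_j}w^2\phi\phi^\top)(x_i')\preceq\Sigma_j+3\tau^2I\qquad(j\le J). \tag{11}$$
The indicator of the uncorrupted examples satisfies (11) with $2\tau^2$ in place of $3\tau^2$. So it suffices to minimize the largest eigenvalue violation to accuracy $\tau^2$. This is a convex function of $\omega$ with a polynomial Lipschitz constant, and projected subgradient descent does it in polynomial time. Set
$$\bar v=\frac1T\sum_i\omega_i\,v(x_i',y_i').$$
By Cauchy–Schwarz and (11), $\|\bar v\|\le2(1+4J\tau^2)^{1/2}\le3$.

*The effect of corruption.* The weighted sample is the original empirical measure, minus a part $E^-$ of it with mass at most $2\eta$, plus an inserted measure $E^+$ with mass at most $\eta$. By (8) and (10),
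$$E^-f_j^2\le2\eta b_j^2+\hat E(f_j^2-b_j^2)_+\le2\eta b_j^2+2\eta^2\le3\eta b_j^2 .$$
Applying (11) to the vector $p$ gives
$$\hat Ef_j^2-E^-f_j^2+E^+f_j^2\le Ef_j^2+4\eta^2 .$$
Since $\hat Ef_j^2\ge Ef_j^2-\eta^2$, it follows that $E^+f_j^2\le3\eta b_j^2+5\eta^2\le6\eta b_j^2$.

By Cauchy–Schwarz, both $E^-|f_j|$ and $E^+|f_j|$ are at most $\sqrt6\,\eta b_j$. By (9), the two measures together change the average of $v\cdot(p-q)$ by at most
$$6\eta+4\sqrt6\,\eta\sum_jb_j\le16\eta\sum_jb_j .$$
Lemma 8 and (10) now give
$$\bar v\cdot(p-q)\ge d(q,p)-(K+1)\eta. \tag{12}$$

*Iteration.* Start at $q=0$ and repeat $q\leftarrow q+(\eta/9)\bar v$, recomputing the layers and weights each time. If $d(q,p)\ge(K+2)\eta$, then (12) shows that the step decreases $\|q-p\|^2$ by at least
$$2\eta^2/9-\eta^2/9=\eta^2/9 .$$
Hence one of the first $\lfloor9B^2/\eta^2\rfloor+1$ iterates has $d(q,p)<(K+2)\eta$.

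Output the iterate with the least error on the corrupted sample. For every $q$, that error is within $2\eta$ of $d(q,p)$. So the output satisfies $d(q,p)\le(K+6)\eta$. ■

## 4 Tools for Constructing Polynomial Problems

### 4.1 Polynomial Transformations

Let $\Psi:\mathbb R^N\to\mathbb R^n$ be a known polynomial map of degree $k_1$, and let $g$ be Gaussian. The polynomials of degree at most $k_2$ on $\mathbb R^n$, orthonormalized in $L^2(D)$, form a polynomial problem of degree $k=k_1k_2$. By (3), the error bound of Corollary 5 holds for all their targets. Here $D$ may be concentrated on a curved or singular variety. The learner never has to invert $\Psi$, since the slices are simulated independently of the data.

### 4.2 Cubes

**Corollary 9** *Given $\eta\in(0,1/2]$ and an $\eta$-corrupted sample, a polynomial hypothesis of degree at most $k$ with the following error can be found with probability at least $0.9$.*

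1. *Let $D$ be uniform on $\{-1,1\}^n$. Suppose that the target is multilinear of degree at most $k$, with integer coefficients of Euclidean norm at most a given $W\ge1$. The error is $C_k\eta\log^{7k+3}(W/\eta)$, and the time is $C_k\,\mathrm{poly}(n^k,W/\eta)$.*
2. *Let $D$ be uniform on $[-1,1]^n$. For every target of degree at most $k$, the error is $C_k\eta\log^{7k+3}(1/\eta)$, and the time is $C_k(n/\eta)^{O(k)}$.*

Proof: For part 1, apply Theorem 4 to $2p+1$. It has the same signs as $p$ and is at least 1 in absolute value.

For part 2 we may assume $\eta\le1/6$. Round each coordinate to the nearest number of the form $\sum_{l\le s}2^{-l}g_l$, with $g_l=\pm1$. The rounded point $\tilde x$ is a linear function of $ns$ uniform bits.

Let $z$ be any polynomial of degree at most $k$ with unit norm in $L^2(D)$. Its Legendre expansion gives $|z(x)-z(\tilde x)|\le C_k\sqrt m\,2^{-s}$. By (3), $P[|z|\le2/B_0]\le\eta$ for $B_0=2(Ck/\eta)^k$. Choose $s=O_k(\log(n/\eta))$ so that the rounding error is at most $1/B_0$. Then the norm of $z$ on the grid lies in $[1/2,2]$. Except with probability $\eta$, rounding preserves the sign of $z$ and leaves $|z(\tilde x)|\ge1/B_0$.

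Apply this first to the normalized target. With probability $0.99$ the rounded sample is $3\eta$-corrupted, and Theorem 4 applies on the grid with $B=2B_0$. Apply it next to the output. Its errors on the grid and on the cube differ by at most $2\eta$. ■

## 5 Agnostic Active Learning

We return to the standard Gaussian problem. The examples $(x,y)$ are now independent and identically distributed, and the learner pays only for the labels it requests. The conditional law of $y$ is arbitrary. For a unit polynomial $p^*$, write $\nu=P[y\ne\operatorname{sign}p^*(x)]$.

Some assumption on $p^*$ is needed. With a pool of polynomial size, even very unbalanced halfspaces do not admit exponential savings [DKM24]. We use a quantitative form of Friedman's conditions.

**Definition 10** *A unit polynomial $p^*$ is* $\kappa$-smooth, *where $\kappa\ge2$, if*

- *$P[|p^*|\le s]\le\kappa s$ for all $s>0$, and*
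- *$\|q-p^*\|\le\kappa\,d(q,p^*)$ for all unit polynomials $q$.*

**Lemma 11** *A unit polynomial $p^*$ is $\kappa$-smooth for some finite $\kappa$ if it satisfies the following.*

- *Transversality: for some $c>0$, $\|\nabla p^*\|\ge c$ wherever $|p^*|\le c$.*
- *Non-degeneracy: every polynomial of degree at most $k$ that vanishes on $\{p^*=0\}$ is a multiple of $p^*$.*

Proof: Let $s\le c$. Wherever $|p^*|\le s$, some partial derivative satisfies $|\partial_ip^*|\ge c/\sqrt n$. On a line in direction $e_i$, the polynomial has at most $k$ monotone pieces, so the set of such points has length at most $2ks\sqrt n/c$. Integrating and summing over $i$ gives the first condition. For $s>c$ it holds once $\kappa\ge1/c$.

Suppose the second condition fails for every $\kappa$. Then there are unit $q_j$, with $s_j=\|q_j-p^*\|>0$, such that $d(q_j,p^*)/s_j\to0$. Any limit of the $q_j$ has the same sign as $p^*$ almost everywhere. It therefore vanishes on $\{p^*=0\}$, and so equals $p^*$. Thus $s_j\to0$.

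Along a subsequence, $(q_j-p^*)/s_j$ tends to a unit polynomial $z$ orthogonal to $p^*$. By non-degeneracy, $z(x_0)\ne0$ at some zero $x_0$ of $p^*$. Say $z(x_0)>0$, the other case being symmetric. In a fixed neighborhood of $x_0$, the hypotheses then disagree wherever $-c's_j<p^*<0$, for some fixed $c'>0$. By transversality this set has probability $\Omega(s_j)$, a contradiction. ■

For $k=2$, for example, every ellipsoid satisfies these assumptions.

**Theorem 12** *For a sufficiently large constant $C_k$, assume the following:*

1. *The problem is the standard Gaussian problem of degree $k$.*
2. *The learner is given $\kappa$ and $\epsilon,\delta\in(0,1/2)$, and $p^*$ is $\kappa$-smooth.*
3. *$\nu\le\epsilon/\big(C_k\log^{7k+3}(\kappa/\epsilon)\big)$.*

*Then, with probability $1-\delta$, an active learner outputs a polynomial $q$ of degree at most $k$ with $d(q,p^*)\le\epsilon$ after requesting*
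$$O_k\big(m\,\kappa^6\log^{O(k)}(\kappa/\epsilon)\,\log(1/\delta)\big)$$
*labels. For fixed $k$, its running time is polynomial in $n$, $\kappa$, $1/\epsilon$ and $\log(1/\delta)$.*

We first give a version of Theorem 4 that benefits from a good starting point.

**Lemma 13** *Let $\eta,B,p,K$ be as in Section 3.3. Suppose that the examples are independent and identically distributed, with $x\sim D$ and $P[y\ne\operatorname{sign}p(x)]\le\eta$. Given $\Delta\ge1$ and $q_1$ with $\|q_1-p\|\le\Delta$, one can find $q$ with $d(q,p)\le30K\eta$, with probability $1-\delta$, from*
$$O_k\big(m\Delta^2\eta^{-1}\log^k(1/\eta)\log(2/\delta)\big)$$
*examples. The running time is $C_k\,\mathrm{poly}(m,N,B,\Delta,\log(2/\delta))$.*

Proof: By (8), the integral of $|f_j|$ over the event of a wrong label is at most $\eta b_j+\eta^{3/2}\le2\eta b_j$. By (9), wrong labels change $E[v\cdot(p-q)]$ by at most $12\eta\sum_jb_j$. Lemma 8 therefore gives
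$$E[v\cdot(p-q)]\ge d(q,p)-K\eta .$$

Let $s=1+\lceil\ln(1/\eta)\rceil$ and $\Gamma=e(2s)^km$. By (1), $E[\|\phi\|^2;\|\phi\|^2>\Gamma]\le\Gamma\eta$. Also $\mu\le2$, and
$$E\mu\le d(q,p)+\eta+32K_0J\eta\le d(q,p)+K\eta .$$
Hence $E\|v\|^2\le2\Gamma(d(q,p)+2K\eta)$.

Iterate $q_{i+1}=q_i+v/(2\Gamma)$, with a fresh example at each step. Then
$$E\|q_{i+1}-p\|^2\le E\|q_i-p\|^2-\frac{E\,d(q_i,p)-4K\eta}{2\Gamma}.$$
After $\lceil2\Gamma\Delta^2/\eta\rceil$ steps, a uniformly chosen iterate has expected distance at most $5K\eta$. So it has distance at most $10K\eta$ with probability at least $1/2$.

This calculation assumes that the simulations in Theorem 7 succeed. Formally, it applies to the run in which every failed estimate is replaced by its exact value. We make the two runs agree with probability $0.9$.

Repeat $O(\log(2/\delta))$ times, and choose the candidate with the least error on $O(\eta^{-1}\log(2/\delta))$ fresh examples. The multiplicative Chernoff bound completes the proof. ■

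Proof of Theorem 12: Choose $K_*=C_k'\log^{7k+3}(\kappa/\epsilon)$ so that $K\le K_*$ whenever $\eta\ge\epsilon/(60K_*)$ and $B=\kappa/\eta$. This is possible because $K\le C_k\log^{7k+3}B$. The third assumption lets us take $\nu\le\epsilon/(120K_*)$.

We work in phases $\rho=1,1/2,1/4,\dots$, while $\rho>\epsilon$. A phase begins with a unit polynomial $q_0$ satisfying $d(q_0,p^*)\le\rho$. In the first phase $q_0$ is arbitrary. Smoothness gives $\|q_0-p^*\|\le\kappa\rho$.

Put $\eta=\rho/(60K_*)$. By (1), there is $\Lambda=O_k(\log^{k/2}(1/\eta))$ with
$$P[|q_0-p^*|>\Lambda\kappa\rho]\le\eta/2 .$$
Request the label of $x$ only if $|q_0(x)|\le\Lambda\kappa\rho$. Otherwise assign it the label $\operatorname{sign}q_0(x)$. The resulting stream has noise rate at most $\nu+\eta/2\le\eta$. Each example costs a label with probability at most
$$P[|p^*|\le2\Lambda\kappa\rho]+\eta/2\le2\Lambda\kappa^2\rho+\eta .$$

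Apply Lemma 13 to this stream, with
$$B=\kappa/\eta,\qquad p=Bp^*,\qquad q_1=Bq_0,\qquad\Delta=60K_*\kappa^2 .$$
Smoothness gives $P[|p|<1]\le\eta$, as required. The output is within $30K_*\eta=\rho/2$ of the target. Normalize it, using the constant 1 if it is zero, and begin the next phase.

Since $\rho/\eta=60K_*$, a phase with failure probability $\delta'$ requests
$$O_k\big(m\kappa^6\log^{O(k)}(\kappa/\epsilon)\log(1/\delta')\big)$$
labels in expectation. By the Chernoff bound, the same holds with probability $1-\delta'$. Take $\delta'=\delta/(2\lceil\log_2(1/\epsilon)\rceil)$ and sum over the phases. ■

## 6 Conclusions

For Gaussian polynomial problems of fixed degree, an efficient learner can tolerate nearly as much corruption as an unrestricted one, however singular the target is. Smoothness is used only to save labels.

We have not removed the logarithmic factor, so error $O_k(\eta)$ remains open. We have also made no attempt to optimize its exponent. On the Boolean cube our bounds depend on the size of the weights. Finally, the method needs a known distribution with low-dimensional slices, and we do not know whether every log-concave distribution has them.

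## A Lemma

**Lemma 14** *A sample of size $T=C_k\,\mathrm{poly}(m,B)$ estimates the means of all the functions in (10) to within $\tau^2$, with probability at least $0.99$.*

Proof: The layers are determined by $q$ and at most $Jt$ further polynomials. So every function in (10) is computed from $\phi(x)$ and $O(Jtm)$ real parameters by $O(Jtm)$ arithmetic operations and comparisons. A class computed with $n_1$ real parameters in $n_2$ such steps has VC dimension $O(n_1n_2)$ [GJ95]. The subgraphs of our functions therefore have VC dimension $d_0=O((Jtm)^2)$.

By (9) and $w\le1$, all the functions are bounded in absolute value by $F=4B^2(1+\|\phi\|^2)$. By (1), $\|F\|_2\le C_kB^2m$. For a VC-subgraph class with envelope $F$,
$$E\sup_f|\hat Ef-Ef|\le C\|F\|_2\sqrt{d_0/T}$$
[VW96, Theorems 2.6.7 and 2.14.1]. Since $\tau\ge B^{-2}$, Markov's inequality gives the claim. ■
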